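\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Matrices in general position]{Matrices in general position: sharp estimates for singular subspace perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Davis--Kahan--Wedin theorem bounds the effect of a perturbation $E$ on the singular vectors of $A$ when the two matrices are in the worst relative position. We solve the average-case problem, in which both sets of singular values are arbitrary and the relative position is uniformly random. We give an explicit function $K$ of the two spectra such that the mean squared sine of the angle between the leading left singular vectors of $A$ and $A+E$ is comparable to $\min\{1,K\}$, and equals $K+O(K^{3/2})$. The constants are absolute. There is no restriction on the rank, the dimensions, the size of the gap or the norm of the noise. We prove corresponding results for singular subspaces and for symmetric matrices. The main tool is a dimension-free bound for the characteristic polynomial of a product of two randomly rotated matrices.
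\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a real $N\times n$ matrix, where $N,n\ge2$, and suppose that we observe
\[ \widetilde A:=A+E . \]
Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$ and $\eta_1\ge\eta_2\ge\cdots$ for those of the noise $E$, continuing both lists by zeros. Let $u_j,v_j$ be the left and right singular vectors of $A$, and $\widetilde u_j,\widetilde v_j$ those of $\widetilde A$. We want to know how far the singular vectors move.

Start with the leading vector, and put $\delta_1:=\sigma_1-\sigma_2$. The classical answer comes from \cite{DK,Wedin}; see \cite[Theorem 4]{OVW18} for this form.

\begin{theorem}[Davis--Kahan--Wedin]\label{thm:DK}
$\sin\angle(u_1,\widetilde u_1)\le 2\|E\|/\delta_1$.
\end{theorem}

Random noise usually does much less damage. Following Vu \cite{Vu}, O'Rourke, Vu and Wang \cite{OVW18} showed that if $A$ has rank $r$ and the bilinear forms of $E$ are concentrated at unit scale, then with high probability
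\begin{equation}\label{eq:three}
\sin\angle(u_1,\widetilde u_1)\lesssim \frac{C(r)}{\delta_1}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta_1}.
\end{equation}
The last term was conjectured to be removable under mild assumptions. In \cite{OVW}, the starting point of this paper, they removed it for independent standard Gaussian entries, at the cost of a logarithm. They also anticipated an extension to dependent entries, which their method does not reach.

We ask for the true size of the angle when the noise has no preferred direction and is otherwise arbitrary. Say that $E$ is \emph{in general position} if
\[ E=O_1E_0O_2^\T, \]
where $E_0\ne0$ is deterministic and $O_1\in O(N)$, $O_2\in O(n)$ are independent and Haar distributed. Theorem \ref{thm:DK} concerns the worst choice of $O_1,O_2$, and we study the average. Every rotationally invariant noise matrix has this form once we condition on its singular values. This includes Gaussian noise, but also noise that is heavy-tailed, spiked, orthogonal or of low rank. Equivalently, $E$ may be any fixed matrix while the singular vectors of $A$ are uniformly random.

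Our answer is a formula valid for every pair of spectra. It is easiest to read in the following case.

\begin{theorem}[Perturbation in general position; simplified version]\label{thm:friendly}
Let $N=n$ and $\delta_1>0$, and let $E$ be in general position. Let $\bar\delta$ be the harmonic mean of the numbers $\sigma_1-\sigma_j$, $2\le j\le n$. If $\|E\|\le\bar\delta/2$, then, with absolute constants,
\[
\E\sin^2\angle(u_1,\widetilde u_1)\asymp\min\bigg\{1,\ \frac{\|E\|_F^2}{n^2}\sum_{j=2}^n\frac1{(\sigma_1-\sigma_j)^2}\bigg\}.
\]
\end{theorem}

Thus the spectral norm is replaced by the root mean square entry of $E$, and this is the correct order. The matrix $A$ may have full rank, and $\|E\|$ may exceed $\delta_1$ by a factor of order $n$.

If $A$ has rank $r$, it follows that for \emph{every} square $E$ in general position
\begin{equation}\label{eq:two}
\big(\E\sin^2\angle(u_1,\widetilde u_1)\big)^{1/2}\lesssim\sqrt{\frac rn}\,\frac{\|E\|}{\delta_1}+\frac{\|E\|}{\sigma_1}.
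\end{equation}
When $\|E\|\asymp\sqrt n$, the first term is $\sqrt r/\delta_1$. So for square matrices, rotational invariance alone removes the third term of \eqref{eq:three}, with no logarithmic loss. For long matrices that term can be the true order of the angle; see Remark \ref{rem:examples}. The general theorem covers both situations, and it has no hypothesis on $\|E\|$.

\section{Main results}

All statements are non-asymptotic. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute. We do not assume $N\le n$, so the results for right singular vectors follow by transposition. If $\widetilde A$ has repeated singular values, any measurable choice of singular vectors is allowed.

\subsection{The perturbation parameter}
Fix $1\le k<N$ with $\sigma_k>\sigma_{k+1}$, and put $N_1:=N$, $N_2:=n$. For $x>\sigma_{k+1}^2$ and $y>\eta_1^2$, define
\begin{align*}
\psi&:=\sum_{j>k}\frac{\sigma_j^2}{x-\sigma_j^2},& a_1&:=N-k+\psi,& a_2&:=n+\psi,\\
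\mu_j&:=\frac{\eta_j^2}{y-\eta_j^2},\quad \chi:=\sum_j\mu_j,& b_1&:=N+\chi,& b_2&:=n+\chi .
\end{align*}
As a function of $y$, the ratio $b_1b_2/y$ decreases strictly from $\infty$ to $0$. Hence the equation
\begin{equation}\label{eq:match}
b_1b_2/y=a_1a_2/x
\end{equation}
determines $y$ as a continuous function of $x$. With this $y$, and for $\alpha\in\{1,2\}$, set $\rho_\alpha:=N_\alpha/(a_\alpha b_\alpha)$ and
\[
\nu_{12}=\nu_{21}:=\rho_1\rho_2\sum_j\mu_j(1+\mu_j),\qquad
\nu_{\alpha\alpha}:=\frac{\rho_\alpha^2N_\alpha^2}{(N_\alpha-1)(N_\alpha+2)}\Big(\sum_j\mu_j^2-\frac{\chi^2}{N_\alpha}\Big).
\]
These numbers are the effective variances of the noise at level $x$. Write $\nu(s,t):=\nu_{11}+(s+t)\nu_{12}+st\,\nu_{22}$. For $i\le k$ and $x\ge\sigma_i^2$, let
\begin{equation}\label{eq:K}
\kappa_i(x):=\sum_{j=k+1}^N\frac{\nu(\sigma_i^2/x,\ \sigma_j^2/x)}{(1-\sigma_j^2/x)^2},\qquad
K:=\sum_{i=1}^k\kappa_i(\sigma_i^2).
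\end{equation}
To compute $K$ from the two spectra, one solves $k$ scalar equations.

\subsection{The leading singular vector}

\begin{theorem}[Perturbation in general position]\label{thm:main}
Let $A$ be any $N\times n$ matrix with $\sigma_1>\sigma_2$, let $E$ be in general position, and define $K$ by \eqref{eq:K} with $k=1$. Then
\[
\E\sin^2\angle(u_1,\widetilde u_1)\asymp\min\{1,K\},\qquad
\big|\E\sin^2\angle(u_1,\widetilde u_1)-K\big|\le CK^{3/2}.
\]
Moreover, $\Prob\big(\sin\angle(u_1,\widetilde u_1)>t\sqrt K\big)\le Ce^{-ct^{1/4}}$ for all $t\ge1$.
\end{theorem}

For noise of moderate size, $K$ can be expressed through three norms of $E$. If $B$ is a $d\times d$ matrix, let $B^\circ:=B-(\tr B/d)I$.

\begin{proposition}\label{prop:norms}
Let $k=1$ and $x=\sigma_1^2$, and put $h_\alpha:=a_\alpha/N_\alpha$. If $4h_1h_2\|E\|^2\le\sigma_1^2$, then
\[
K\asymp\sum_{j=2}^N\frac1{(\sigma_1^2-\sigma_j^2)^2}\bigg(\frac{\sigma_1^2\|E\|_F^2}{Nn}+\frac{h_2^2\|(EE^\T)^\circ\|_F^2}{N^2}+\frac{\sigma_j^2}{\sigma_1^2}\,\frac{h_1^2\|(E^\T E)^\circ\|_F^2}{n^2}\bigg).
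\]
\end{proposition}

\begin{remark}\label{rem:examples}
(a) Let $N=2$ and let $E$ have rank one. Fix $\sigma_1,\sigma_2,\|E\|$ with $4\|E\|^2\le\sigma_1\delta_1$. For large $n$, Proposition \ref{prop:norms} gives $\sqrt K\asymp\|E\|^2/(\sigma_1\delta_1)$. This is the third term of \eqref{eq:three}, and it dominates $\|E\|/\sigma_1$ when $\delta_1\ll\|E\|$.

(b) Let $A$ have rank one, $N\le n$, and $\eta_1=\dots=\eta_N$. The definitions give $K=\chi/(n+\chi)$ and $K/(1-K)^2=(N-1)\|E\|^2/(n\sigma_1^2)$. So $u_1$ is stable precisely when $\|E\|\ll\sigma_1\sqrt{n/N}$, which allows noise far larger than the signal.
\end{remark}

\subsection{Singular subspaces}
Let $P$ and $\widetilde P$ be the orthogonal projections onto the spans of $u_1,\dots,u_k$ and of $\widetilde u_1,\dots,\widetilde u_k$. Put $Q:=I-P$ and $\widetilde Q:=I-\widetilde P$. Then $\|\sin\Theta\|_F:=\|\widetilde QP\|_F$ is the Euclidean norm of the vector of sines of the principal angles.

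\begin{theorem}[Singular subspaces]\label{thm:subspace}
Let $A$ be any $N\times n$ matrix, let $1\le k<N$ with $\sigma_k>\sigma_{k+1}$, and let $E$ be in general position.
\begin{enumerate}
\item[(i)] If $K\le ck^{-4}$, then $\big|\E\|\sin\Theta\|_F^2-K\big|\le Ck^2K^{3/2}$.
\item[(ii)] If $1\le t\le 1/(k\sqrt K)$, then $\Prob\big(\|\sin\Theta\|_F>t\sqrt K\big)\le Ce^{-ct^{1/4}}$.
\item[(iii)] In all cases,
\[ c\min\Big\{\frac Kk,\ \frac{\sigma_k^2}{k^2\sigma_1^2}\Big\}\le\E\|\sin\Theta\|_F^2\le Ck^3K. \]
\end{enumerate}
\end{theorem}

No separation among $\sigma_1,\dots,\sigma_k$ is needed. The ratio $\sigma_1/\sigma_k$ matters only in the lower bound outside the range of (i). We do not claim that this dependence, the powers of $k$ or the exponent $1/4$ are optimal.

The symmetric problem has a shorter answer. Let $A$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, where $\lambda_k>\lambda_{k+1}$. Let $E=OE_0O^\T$, with $E_0$ symmetric and not scalar, and $O$ Haar distributed on $O(n)$. For $x>\lambda_{k+1}$, put $a:=\sum_{j>k}(x-\lambda_j)^{-1}$, let $y>\lambda_{\max}(E)$ solve $\tr(y-E)^{-1}=a$, and set
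\[
\nu:=\frac{n^4\,\|((y-E)^{-1})^\circ\|_F^2}{(n-1)(n+2)\,a^4},\qquad \kappa(x):=\nu\sum_{j>k}\frac1{(x-\lambda_j)^2}.
\]

\begin{theorem}[Eigenspaces]\label{thm:sym}
Theorem \ref{thm:subspace} holds for the leading $k$-dimensional eigenspaces of $A$ and $A+E$, with $K:=\sum_{i\le k}\kappa(\lambda_i)$ and with $\sigma_k/\sigma_1$ replaced by $1$.
\end{theorem}

\subsection{Comparison with earlier work}
The closest non-asymptotic results concern low rank signals and independent entries. The Gaussian bounds of \cite{OVW} were sharpened and extended to other norms by Wang \cite{Wang}. Liu, Wang and Wang \cite{LWW} treat general variance profiles, where a second-order bias appears. In their settings these papers have better tail bounds, and better dependence on $k$, than ours. Zhong \cite{Zhong} gave upper bounds with logarithmic factors that involve all the eigenvalue gaps. Tran and Vu \cite{TV} gave deterministic upper bounds in terms of the action of $E$ on the leading eigenvectors. Separate rates for left and right singular subspaces go back to Cai and Zhang \cite{CZ}.

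For invariant noise, Benaych-Georges and Nadakuditi \cite{BGN} found the limiting overlaps when $A$ has fixed rank and the spectrum of $E$ converges. Shmalo \cite{Shmalo} allows the rank to grow. In the Hermitian case, Kargin \cite{Kargin} proved approximate subordination in finite dimension, and Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} found the limiting overlaps for finitely many spikes over two convergent bulks. The limit formulas for overlaps describe spikes that stay separated from the rest of the spectrum on the scale of $\|E\|$. To our knowledge, no earlier result gives the order of the angle for arbitrary pairs of spectra.

We use several known ideas. Equation \eqref{eq:match} equates two $D$-transforms in the sense of \cite{BGN}, as in rectangular free convolution \cite{BG}. The factorization \eqref{eq:factor} below is the identity behind Haagerup's treatment of the $R$-transform \cite{Haa} and the coherent potential approximation \cite{Soven}. Controlling a spectral radius through the coefficients of a characteristic polynomial is the strategy of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} for independent entries. Expected characteristic polynomials under Haar rotations are computed in finite free probability \cite{MSS}. The main new ingredient here is Theorem \ref{thm:coeff}, which bounds all moments of all coefficients, uniformly in the dimension.

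\subsection{Outline and notation}
Section \ref{sec:tools} states the tools and describes the method. Section \ref{sec:main} deduces Theorems \ref{thm:main} and \ref{thm:subspace} from Proposition \ref{prop:approx}. Section \ref{sec:approx} proves that proposition and Theorem \ref{thm:sym}. Section \ref{sec:coeff} proves the estimates for the characteristic polynomial and the resolvent. The appendix contains the proofs of the simplified statements.

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix $Z$, we put $\|Z\|_p:=(\E\|Z\|_F^p)^{1/p}$. The blocks of a matrix $B$ of size $N_1+N_2$ are $B_{\alpha\beta}$, $\alpha,\beta\in\{1,2\}$. We abbreviate $\diag(t_1I_{N_1},t_2I_{N_2})$ to $\diag(t_1,t_2)$.

\section{Basic tools and an overview of the proof}\label{sec:tools}

\subsection{Linear algebra}

\begin{lemma}\label{lem:linear}
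Let $\widetilde P$ be any orthogonal projection of rank $k$, let $\widetilde Q=I-\widetilde P$, and put $s:=\|\widetilde QP\|_F$. Suppose that for $i$ in a set $\mathcal I\subset\{1,\dots,k\}$ we have vectors $\gamma_i=Q\gamma_i$ with
\begin{equation}\label{eq:approx}
\|\widetilde Q(u_i+\gamma_i)\|\le\zeta_i\|\widetilde QP\| .
\end{equation}
Let $\Gamma^2:=\sum_{\mathcal I}\|\gamma_i\|^2$ and $\zeta^2:=\sum_{\mathcal I}\zeta_i^2$. Then $\Gamma\le s(1+\zeta+\Gamma)$. If $\mathcal I=\{1,\dots,k\}$, then also $s\le\Gamma+\zeta\min\{1,s\}$.
\end{lemma}

\begin{proof}
The ranks agree, so $\|\widetilde PQ\|=\|\widetilde QP\|\le\min\{1,s\}$. Apply the triangle inequality in $\ell^2(\mathcal I)$ to $\gamma_i=-\widetilde Qu_i+\widetilde Q(u_i+\gamma_i)+\widetilde PQ\gamma_i$ and to $\widetilde Qu_i=\widetilde Q(u_i+\gamma_i)-\widetilde Q\gamma_i$.
\end{proof}

Put $M:=\widetilde A\widetilde A^\T$. For $\tau\ge0$, let $\widetilde P_\tau=I-\widetilde Q_\tau$ project onto the span of $k$ leading eigenvectors of $M+\tau P$, with $\widetilde P_0=\widetilde P$. By Ky Fan's principle,
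\[ \tr\widetilde PM\ge\tr\widetilde P_\tau M,\qquad \tr\widetilde P_\tau(M+\tau P)\ge\tr\widetilde P(M+\tau P). \]
Adding these gives $\tr\widetilde P_\tau P\ge\tr\widetilde PP$, that is,
\begin{equation}\label{eq:mono}
\|\widetilde Q_\tau P\|_F\le\|\widetilde QP\|_F .
\end{equation}

\subsection{Approximate singular vectors}

\begin{proposition}\label{prop:approx}
Let $i\le k$, $x\ge\sigma_i^2$ and $\kappa:=\kappa_i(x)$. Put $q:=1$ if $x=\sigma_i^2$, and $q:=\sigma_1/\sigma_i$ otherwise. There are a number $\tau\ge0$, an event $\Omega_i$, random vectors $\gamma_i,\gamma_i^0$ in the range of $Q$, and a random variable $\zeta_i\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] On $\Omega_i$, \eqref{eq:approx} holds with $\widetilde Q_\tau$ in place of $\widetilde Q$. If $x=\sigma_i^2$, then $\tau=0$.
\item[(b)] $\E\|\gamma_i^0\|^2=\kappa$.
\item[(c)] Whenever $p\ge2$ and $p^4k\sqrt\kappa\le c$,
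\begin{align*}
\Prob(\Omega_i^c)&\le(Cp^4k\sqrt\kappa)^p,& \|\gamma_i^0\|_p&\lesssim p^4\sqrt\kappa,\\
\|\one_{\Omega_i}(\gamma_i-\gamma_i^0)\|_p&\lesssim p^8k\kappa,& \|\one_{\Omega_i}\zeta_i\|_p&\lesssim p^4q\sqrt{k\kappa}.
\end{align*}
\end{enumerate}
\end{proposition}

\subsection{Characteristic polynomial and resolvent}
Let $\mathcal O:=O_1\oplus O_2$ and $\mathcal N:=\diag(N_1,N_2)$. For a complex matrix $B$ of size $N_1+N_2$, define
\[
\tn B:=\|B\|_F+|\tr B_{11}|+|\tr B_{22}|,\qquad \omega(B):=\tn{\mathcal N^{-1/2}B\mathcal N^{-1/2}}.
\]
Both norms are invariant under conjugation by $\mathcal O$. Define $e_m(B)$ by $\det(I+tB)=\sum_mt^me_m(B)$. The next two results also hold, with the same proofs, when there is only one block.

\begin{theorem}[Coefficients of the characteristic polynomial]\label{thm:coeff}
Let $\Delta$ and $W_0$ be deterministic complex matrices, and let $W=\mathcal OW_0\mathcal O^\T$. There is an absolute constant $C_0$ such that for all $m\ge1$ and $p\ge2$,
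\[ \|e_m(\Delta W)\|_p\le\big(C_0\,p^4\,\tn\Delta\,\omega(W)\big)^m . \]
\end{theorem}

For example, if $\Delta$ and $W_0$ are traceless $n\times n$ matrices, then the spectral radius of $\Delta OW_0O^\T$ is at most $C\|\Delta\|_F\|W_0\|_F/n$ with probability at least $0.99$. The spectral norm of this product can be much larger.

\begin{lemma}\label{lem:T}
Let $\Delta$ and $W\neq0$ be as in Theorem \ref{thm:coeff} and real, and let $\eps>0$ satisfy $\eps\ge\tn\Delta\,\omega(W)$. On the event
\[ \Omega(\Delta):=\Big\{\sum_{m\ge1}|e_m(\Delta W)|\le\tfrac12\Big\}, \]
the matrix $I-t\Delta W$ is invertible for $0\le t\le1$, and we put $T:=W(I-\Delta W)^{-1}$. If $p\ge2$ and $p^4\eps\le c$, then $\Prob(\Omega(\Delta)^c)\le(Cp^4\eps)^p$, and for all deterministic real $B_1,B_2$,
\begin{align*}
\|B_1WB_2\|_p+\|\one_{\Omega(\Delta)}B_1TB_2\|_p&\lesssim p^4\,\omega(W)\|B_1\|_F\|B_2\|_F,\\
\|\one_{\Omega(\Delta)}B_1(T-W)B_2\|_p&\lesssim p^8\eps\,\omega(W)\|B_1\|_F\|B_2\|_F .
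\end{align*}
\end{lemma}

\subsection{Overview of the proofs}
We do not expand in powers of $E$, which may be larger than $A$. Instead we linearize, and evaluate the resolvents of the signal and the noise at the two points $x$ and $y$. Equation \eqref{eq:match} makes their block traces agree. Subtracting the common block scalar part, and rescaling, leaves two matrices $\Delta$ and $W$ with traceless diagonal blocks. The perturbed resolvent is then expressed through $(I-\Delta W)^{-1}$.

When $K$ is small, $\Delta W$ need not have small norm. Theorem \ref{thm:coeff} shows that $\det(I-\Delta W)$ is nevertheless close to $1$, and differentiating this determinant controls the inverse. It follows that first-order perturbation theory is accurate once the noise is replaced by $W$, and $K$ is the second moment of the first-order term. When $K$ is large, we strengthen the signal until this analysis applies, and return to the original matrix by \eqref{eq:mono}.

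\section{Proofs of Theorems \ref{thm:main} and \ref{thm:subspace}}\label{sec:main}

Theorem \ref{thm:main} is the case $k=1$ of Theorem \ref{thm:subspace}. Indeed, a sine is at most $1$, so the second estimate is trivial for $K\ge c$ and the tail bound is trivial for $t\sqrt K>1$.

Put $s:=\|\widetilde QP\|_F\le\sqrt k$. Apply Proposition \ref{prop:approx} with $x=\sigma_i^2$ for each $i\le k$. Let $\Omega:=\bigcap_i\Omega_i$, let $\Gamma,\zeta$ be as in Lemma \ref{lem:linear}, and let $\Gamma_0^2:=\sum_i\|\gamma_i^0\|^2$. Then $\|\Gamma_0\|_2=\sqrt K$. If $p\ge2$ and $p^4k\sqrt K\le c$, the union bound and Minkowski's inequality give
\begin{equation}\label{eq:summed}
\begin{aligned}
\Prob(\Omega^c)&\le(Cp^4k\sqrt K)^p,&\quad \|\Gamma_0\|_p+\|\one_\Omega\Gamma\|_p&\lesssim p^4\sqrt K,\\
\|\one_\Omega(\Gamma-\Gamma_0)\|_p&\lesssim p^8kK,& \|\one_\Omega\zeta\|_p&\lesssim p^4\sqrt{kK}.
\end{aligned}
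\end{equation}

\medskip\noindent\emph{Step 1. The upper bound in (iii).}
We may assume that $k\sqrt K$ is below a small constant, since otherwise $s^2\le k\lesssim k^3K$. On $\Omega$, Lemma \ref{lem:linear} gives first $s\le\Gamma+\zeta$ and then $s\le\Gamma+\zeta(\Gamma+\zeta)$. By \eqref{eq:summed} with $p=8$,
\begin{equation}\label{eq:s4}
\|\one_\Omega s\|_4\lesssim\sqrt K+kK\lesssim\sqrt K .
\end{equation}
Hence $\E s^2\lesssim K+k\,\Prob(\Omega^c)\lesssim k^3K$.

\medskip\noindent\emph{Step 2. Proof of (i).}
On $\Omega$, Lemma \ref{lem:linear} gives $|s-\Gamma|\le s(\zeta+\Gamma)$. So $\|\one_\Omega(s-\Gamma_0)\|_2\lesssim kK$, by \eqref{eq:summed} and \eqref{eq:s4}. On the complement we use the probability bound with $p=6$ and $p=4$:
\[
\|\one_{\Omega^c}s\|_2\lesssim\sqrt k\,(k\sqrt K)^3\lesssim k^2K,\qquad
\|\one_{\Omega^c}\Gamma_0\|_2\le\|\Gamma_0\|_4\,\Prob(\Omega^c)^{1/4}\lesssim kK .
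\]
Thus $\big|\|s\|_2-\sqrt K\big|\lesssim k^2K$. Since $k^2K\lesssim\sqrt K$, this proves (i).

\medskip\noindent\emph{Step 3. Proof of (ii).}
Take $p=(c_1t)^{1/4}$, where $c_1$ is a small constant. The claim is trivial if $p<2$. Otherwise \eqref{eq:summed} and Markov's inequality show that each of the events
\[ \Omega^c,\qquad\Omega\cap\{\zeta>1/2\},\qquad\Omega\cap\{\Gamma>t\sqrt K/2\} \]
has probability at most $e^{-p}$. Outside these events, $s\le2\Gamma\le t\sqrt K$ by Lemma \ref{lem:linear}.

\medskip\noindent\emph{Step 4. The lower bound in (iii).}
Choose $i$ with $\kappa_i(\sigma_i^2)\ge K/k$. The function $\kappa_i$ is continuous. It tends to $0$ as $x\to\infty$, because then $y\to\infty$ and every $\mu_j\to0$. So there is $x\ge\sigma_i^2$ with
\[ \kappa:=\kappa_i(x)=\min\big\{\kappa_i(\sigma_i^2),\ c_2\,\sigma_k^2/(k\sigma_1)^2\big\}, \]
where $c_2$ is a small constant. Apply Proposition \ref{prop:approx} at this $x$. H\"older's inequality gives $\E\|\gamma_i^0\|\ge\|\gamma_i^0\|_2^3/\|\gamma_i^0\|_4^2\gtrsim\sqrt\kappa$. Replacing $\gamma_i^0$ by $\one_{\Omega_i}\gamma_i$ changes this expectation by $O(k\kappa)$, which is negligible for small $c_2$. Now use Lemma \ref{lem:linear} with $\mathcal I=\{i\}$, followed by \eqref{eq:mono} and the Cauchy--Schwarz inequality:
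\[
\sqrt\kappa\lesssim\E\,\one_{\Omega_i}\|\gamma_i\|
\le\E\,\one_{\Omega_i}\|\widetilde Q_\tau P\|_F\,(1+\zeta_i+\|\gamma_i\|)\lesssim\|s\|_2 .
\]
This completes the proof. \qed

\section{Proofs of Proposition \ref{prop:approx} and Theorem \ref{thm:sym}}\label{sec:approx}

\subsection{Proof of Proposition \ref{prop:approx}}
Dividing $A$ and $E$ by $\sqrt x$, we may assume $x=1$. Put
\[
\theta:=\sigma_i^2,\qquad \Lambda^2:=\sum_{j=k+1}^N\frac1{(1-\sigma_j^2)^2},\qquad
\theta_0:=\frac1{\Lambda^2}\sum_{j=k+1}^N\frac{\sigma_j^2}{(1-\sigma_j^2)^2}.
\]
Then $\Lambda\ge1$ and $\theta_0\le\sigma_{k+1}^2<\theta\le1$. Since $\nu$ is affine in each variable,
\begin{equation}\label{eq:kappa}
\kappa=\Lambda^2\nu(\theta,\theta_0).
\end{equation}

\begin{lemma}\label{lem:nu}
We have $\nu(\theta,\theta)\,\nu(\theta_0,\theta_0)\le\nu(\theta,\theta_0)^2$. If $\kappa\le1$, then also $\nu(\theta,\theta)\le16(1-\sigma_{k+1}^2)^2\kappa$.
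\end{lemma}

\begin{proof}
Since $(N_\alpha-1)(N_\alpha+2)\ge N_\alpha^2$, the definitions give
\begin{equation}\label{eq:nucomp}
\nu_{11}\le(\rho_1/\rho_2)\,\nu_{12},\qquad \nu_{22}\le(\rho_2/\rho_1)\,\nu_{12}.
\end{equation}
The first claim now follows from $\nu(s,s)\nu(t,t)-\nu(s,t)^2=(s-t)^2(\nu_{11}\nu_{22}-\nu_{12}^2)$.

If $\sigma_{k+1}^2\ge\theta/2$, then $\nu(\theta,\theta)\le2\nu(\theta,\sigma_{k+1}^2)\le2(1-\sigma_{k+1}^2)^2\kappa$. Otherwise $\sigma_{k+1}^2<1/2$, and it suffices to show $\nu(\theta,\theta)\le4\kappa$. We have $a_1=\sum_{j=k+1}^N(1-\sigma_j^2)^{-1}$, so $\Lambda^2\ge a_1$ and $\Lambda^2\ge a_1^2/N$. At most $N$ of the $\mu_j$ are nonzero, so $\sum\mu_j(1+\mu_j)\ge\chi b_1/N$, and hence $\nu_{12}\ge\rho_2\chi/a_1$. As $\rho_2\le1$,
\[ \rho_2/\rho_1=\rho_2a_1+\rho_2a_1\chi/N\le\Lambda^2(1+\nu_{12}). \]
By \eqref{eq:kappa}, $\Lambda^2(\nu_{11}+\theta\nu_{12})\le\kappa$. Therefore \eqref{eq:nucomp} gives $\theta^2\nu_{22}\le\kappa(\theta+\theta\nu_{12})\le2\kappa$, and $\nu(\theta,\theta)\le2(\nu_{11}+\theta\nu_{12})+\theta^2\nu_{22}\le4\kappa$.
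\end{proof}

\noindent\emph{Step 1. The two resolvents.}
Identify $u_j$ with $(u_j,0)$ and $v_j$ with $(0,v_j)$ in $\mathbb R^{N+n}$. Let
\[
\mathcal A:=\begin{pmatrix}0&A\\A^\T&0\end{pmatrix},\quad
\mathcal E:=\begin{pmatrix}0&E\\E^\T&0\end{pmatrix},\quad
X:=I-\mathcal A,\quad g:=\diag\Big(\frac{a_1}{N},\frac{a_2}{n}\Big).
\]
The compression of $X$ to the orthogonal complement of $u_1,\dots,u_k$ is positive definite. Let $R$ be its inverse, extended by zero. Thus $Ru_l=0$ and $Rv_l=v_l$ for $l\le k$, while for $j>k$,
\[ Ru_j=\frac{u_j+\sigma_jv_j}{1-\sigma_j^2},\qquad Rv_j=\frac{v_j+\sigma_ju_j}{1-\sigma_j^2}. \]
Here and below, terms multiplied by $\sigma_j=0$ are omitted. We have $\tr R_{\alpha\alpha}=a_\alpha$, so $\Delta:=R-g$ has traceless diagonal blocks. Since $\|B^\circ\|_F\le\|B-tI\|_F$ for all $t$,
\begin{equation}\label{eq:Delta}
\begin{gathered}
\|\Delta_{11}\|_F^2\le\Lambda^2,\qquad\|\Delta_{12}\|_F^2=\|\Delta_{21}\|_F^2=\theta_0\Lambda^2,\\
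\|\Delta_{22}\|_F^2\le\|R_{22}-I\|_F^2\le\theta\theta_0\Lambda^2 .
\end{gathered}
\end{equation}

On the noise side, let
\[ Y:=\diag(b_1/a_1,\,b_2/a_2)-\mathcal E,\qquad W:=g^{-1}(Y^{-1}-g)g^{-1},\qquad F:=g^{-1}-Y. \]
By \eqref{eq:match}, the product of the two scalars in $Y$ is $y>\|E\|^2$. So $Y$ is positive definite, and
\[
Y^{-1}=\begin{pmatrix}\frac{a_1}{b_1}\,y(y-EE^\T)^{-1}&(y-EE^\T)^{-1}E\\[2pt] E^\T(y-EE^\T)^{-1}&\frac{a_2}{b_2}\,y(y-E^\T E)^{-1}\end{pmatrix}.
\]
The eigenvalues of $y(y-EE^\T)^{-1}$ and $y(y-E^\T E)^{-1}$ are the numbers $1+\mu_j$, so $\tr(Y^{-1})_{\alpha\alpha}=a_\alpha$. Also $\|(Y^{-1})_{12}\|_F^2=\sum\mu_j(1+\mu_j)/y$. It follows that $W$, which has the form $\mathcal OW_0\mathcal O^\T$, has traceless diagonal blocks and satisfies
\begin{equation}\label{eq:W}
\|W_{12}\|_F^2=Nn\,\nu_{12},\qquad \|W_{\alpha\alpha}\|_F^2=(N_\alpha-1)(N_\alpha+2)\,\nu_{\alpha\alpha}\le2N_\alpha^2\nu_{\alpha\alpha}.
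\end{equation}
Finally, with $z_\alpha:=1+\chi/a_\alpha$,
\begin{equation}\label{eq:XF}
X-F=\diag(z_1,z_2)-\mathcal A-\mathcal E .
\end{equation}

\medskip\noindent\emph{Step 2. A spectral gap.}
For $0\le t\le1$, the matrix $I+tgW$ is similar to the positive definite matrix $(1-t)I+tg^{-1/2}Y^{-1}g^{-1/2}$. So $F_t:=tW(I+tgW)^{-1}$ is a continuous path of symmetric matrices, with $F_0=0$ and $F_1=F$. For every matrix $R'$,
\begin{equation}\label{eq:factor}
(I-R'F_t)(I+tgW)=I-t(R'-g)W .
\end{equation}
Work on $\Omega(\Delta)$ and take $R'=R$. Then the symmetric matrix $I-R^{1/2}F_tR^{1/2}$ is invertible along the whole path, and hence positive definite. Moreover, $T=W(I-\Delta W)^{-1}=F(I-RF)^{-1}$. So the compression of $X-F$ to the range of $R$ is positive definite, with inverse $(I-RF)^{-1}R=R+RTR$.

Put $z:=z_1z_2$ and $\lambda_*:=\|QMQ\|$, and let $R_1$ be the matrix formed by the first $N$ rows of $R$. Take the Schur complement of the lower block in the compression of \eqref{eq:XF}. We find that $z>\lambda_*$ and
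\begin{equation}\label{eq:gap}
\frac{z_2}{z-\lambda_*}=\|(R+RTR)_{11}\|\le\frac1{1-\sigma_{k+1}^2}+\|R_1TR_1^\T\|_F .
\end{equation}
By interlacing, the $(k+1)$st eigenvalue of $M+\tau P$ is at most $\lambda_*$ for every $\tau$.

\medskip\noindent\emph{Step 3. The approximate singular vector.}
If $x>\sigma_i^2$, let $R^\sharp:=R$. If $x=\sigma_i^2$, so that $\theta=1$, let
\[ R^\sharp:=R-\sum_{l<i}\frac{\sigma_lu_l+\sigma_l^2v_l}{1+\sigma_l^2}\,v_l^\T . \]
This correction keeps the large singular values out of the estimates. Put $J:=I-XR^\sharp$. It vanishes on $u_j,v_j$ for $j>k$, and $Ju_l=u_l$ for $l\le k$. For the corrected indices, $Jv_l=2\sigma_lu_l/(1+\sigma_l^2)$. For the other $l\le k$, $Jv_l=\sigma_lu_l$. In all cases the range of $J$ lies in the range of $P$, and
\begin{equation}\label{eq:J}
\|Jv_l\|^2\le q^2\theta\qquad(l\le k).
\end{equation}

Let $\Delta^\sharp:=R^\sharp-g$ and $\Omega_i:=\Omega(\Delta)\cap\Omega(\Delta^\sharp)$, and let $T^\sharp:=W(I-\Delta^\sharp W)^{-1}$ on $\Omega_i$. By \eqref{eq:factor}, $T^\sharp=F(I-R^\sharp F)^{-1}$, so $T^\sharp=F(I+R^\sharp T^\sharp)$. Put $w:=u_i+\sigma_iv_i$. Since $Xw=(1-\theta)u_i$,
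\[ (X-F)(w+R^\sharp T^\sharp w)=(1-\theta)u_i-JT^\sharp w . \]
Let $\xi\in\mathbb R^N$ be the upper block of $w+R^\sharp T^\sharp w$. The right side has zero lower block, so eliminating the lower block by \eqref{eq:XF} gives $(z-M)\xi=z_2(1-\theta)u_i-z_2JT^\sharp w$.

Set $\tau:=z_2(1-\theta)$. Either $\tau=0$, or $R^\sharp=R$ and $P\xi=u_i$. In both cases,
\[ (z-M-\tau P)\xi=-z_2JT^\sharp w . \]
By Step 2, this implies $\|\widetilde Q_\tau\xi\|\le z_2(z-\lambda_*)^{-1}\|JT^\sharp w\|\,\|\widetilde Q_\tau P\|$. Thus (a) holds with
\[
\gamma_i:=Q\xi=R_1T^\sharp w,\qquad \zeta_i:=\frac{z_2}{z-\lambda_*}\|JT^\sharp w\|+\|P\xi-u_i\| .
\]

\medskip\noindent\emph{Step 4. The first-order term.}
Define $\gamma_i^0:=R_1Ww$. For $j>k$, its coordinate along $u_j$ is
\[ (1-\sigma_j^2)^{-1}(u_j+\sigma_jv_j)^\T W(u_i+\sigma_iv_i). \]
The four entries of $W$ appearing here are uncorrelated, since the law of $W$ is invariant under a sign change of any one basis vector. By \eqref{eq:W}, each entry of $W_{12}$ has second moment $\nu_{12}$. The traceless symmetric matrices form an irreducible representation of $O(N_\alpha)$ of dimension $(N_\alpha-1)(N_\alpha+2)/2$. By Schur orthogonality and \eqref{eq:W}, each off-diagonal entry of $W_{\alpha\alpha}$ has second moment $\nu_{\alpha\alpha}$. Summing over $j$ proves (b).

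\medskip\noindent\emph{Step 5. The error terms.}
We apply Lemma \ref{lem:T} after weighting the blocks. For $\theta_0<\vartheta\le\theta$, put
\[ r_\alpha:=\nu_{\alpha1}+\vartheta\nu_{\alpha2}>0,\qquad D:=\diag(1,\vartheta^{-1/2}),\qquad D':=\diag(r_1^{1/2},r_2^{1/2}). \]
Replace $(\Delta,W)$ by $(D\Delta D',\,D'^{-1}WD^{-1})$. The product changes by a similarity, so $\Omega(\Delta)$ is unchanged and $T$ becomes $D'^{-1}TD^{-1}$. By \eqref{eq:W}, $\omega(D'^{-1}WD^{-1})\le2$. By \eqref{eq:Delta} and \eqref{eq:kappa},
\[
\tn{D\Delta D'}^2\le\Lambda^2(r_1+\theta_0r_2)+\Lambda^2\frac{\theta_0}{\vartheta}\,r_1+\Lambda^2\frac{\theta\theta_0}{\vartheta}\,r_2\le3\kappa ,
\]
because each of the three terms is at most $\kappa$. So Lemma \ref{lem:T} applies to $T$ with $\eps=C\sqrt\kappa$, and with
\begin{equation}\label{eq:weights}
\|B_1D'\|_F\,\|DB_2\|_F\quad\text{in place of}\quad\omega(W)\|B_1\|_F\|B_2\|_F .
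\end{equation}
We have $\|R_1D'\|_F^2=\Lambda^2\nu(\theta_0,\vartheta)$ and $\|DR_1^\T\|_F^2\le2\Lambda^2$. Letting $\vartheta\downarrow\theta_0$ gives
\begin{equation}\label{eq:RTR}
\|\one_{\Omega_i}R_1TR_1^\T\|_p\lesssim p^4\Lambda^2\nu(\theta_0,\theta_0)^{1/2}.
\end{equation}

From now on take $\vartheta=\theta$. If $R^\sharp\ne R$, then $\theta=1$, and $r_2\le\nu(1,1)\le16\kappa$ by Lemma \ref{lem:nu}. Hence in all cases
\[ \|(R^\sharp-R)D'\|_F\lesssim\sqrt{k\kappa},\qquad \tn{D\Delta^\sharp D'}\lesssim k\sqrt\kappa . \]
So Lemma \ref{lem:T}, in the form \eqref{eq:weights}, applies to $T^\sharp$ with $\eps=Ck\sqrt\kappa$. Since $\|R_1D'\|_F^2=\kappa$ and $\|Dw\|^2=2$, this proves the first three estimates in (c).

It remains to bound $\zeta_i$. The vector $P\xi-u_i$ is the upper block of $(R^\sharp-R)T^\sharp w$, so $\|\one_{\Omega_i}(P\xi-u_i)\|_p\lesssim p^4\sqrt{k\kappa}$. By \eqref{eq:J}, $\|JD'\|_F^2\le kq^2(r_1+\theta r_2)=kq^2\nu(\theta,\theta)$. Combine this with \eqref{eq:gap} and \eqref{eq:RTR}, using H\"older's inequality with exponent $2p$. The first term of $\zeta_i$ then has $L^p$ norm on $\Omega_i$ at most
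\[
Cp^4q\sqrt k\,\nu(\theta,\theta)^{1/2}\Big(\frac1{1-\sigma_{k+1}^2}+p^4\Lambda^2\nu(\theta_0,\theta_0)^{1/2}\Big)
\lesssim p^4q\sqrt k\,(\sqrt\kappa+p^4\kappa),
\]
by Lemma \ref{lem:nu} and \eqref{eq:kappa}. As $p^4\sqrt\kappa\le c$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:sym}}
It suffices to prove Proposition \ref{prop:approx} for $M:=A+E$ and $x\ge\lambda_i$, with $\kappa=\kappa(x)$ and $q=1$. Section \ref{sec:main} then applies without change. (The function $\kappa$ is continuous. As $x\to\infty$, $y/x$ has a positive limit, so $\nu$ stays bounded and $\kappa(x)\to0$.)

There is now one block. Let $u_j$ be the eigenvectors of $A$, and put
\[ X:=x-A,\qquad R:=\sum_{j>k}\frac{u_ju_j^\T}{x-\lambda_j},\qquad g:=\frac an,\qquad Y:=y-E . \]
Define $\Delta,W,F,T$ as above. Then $\Delta$ and $W$ are traceless, $\tn\Delta\le\|R\|_F$, and $\|W\|_F^2=(n-1)(n+2)\nu$. Thus $\omega(W)\le\sqrt{2\nu}$, and Lemma \ref{lem:T} applies with $\eps=\sqrt{2\kappa}$.

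We have $X-F=z-M$, where $z:=x+y-1/g$. Let $\lambda_*$ be the largest eigenvalue of the compression of $M$ to the range of $Q$. On $\Omega_i:=\Omega(\Delta)$, the arguments of Steps 2 and 3 give $z>\lambda_*$, $(z-\lambda_*)^{-1}=\|R+RTR\|$, and
\[ (z-M-\tau P)(u_i+RTu_i)=-PTu_i,\qquad\tau:=x-\lambda_i . \]
So (a) holds with $\gamma_i:=RTu_i$ and $\zeta_i:=\|R+RTR\|\,\|PTu_i\|$. The vector $\gamma_i^0:=RWu_i$ satisfies (b), as in Step 4. Lemma \ref{lem:T} gives (c); in particular,
\[ \|\one_{\Omega_i}\zeta_i\|_p\lesssim\big(\|R\|_F+p^4\sqrt\nu\,\|R\|_F^2\big)\,p^4\sqrt{k\nu}\lesssim p^4\sqrt{k\kappa}. \]
This proves the theorem. \qed

\section{Proofs of Theorem \ref{thm:coeff} and Lemma \ref{lem:T}}\label{sec:coeff}

We write $e_m(\Delta W)$ as a matrix coefficient of a representation of $O(N_1)\times O(N_2)$. Components of large dimension contribute little, by Schur orthogonality. Components of small dimension are reached only by taking many traces, and the norm $\tn\cdot$ controls these.

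\subsection{The exterior algebra}
Let $\mathbb H$ be the complex exterior algebra with generators $\mathbf e_i,\mathbf f_i$, $1\le i\le N_1+N_2$, in which the monomials are orthonormal. The matrix $\mathcal O$ acts on both families of generators, and so acts unitarily on $\mathbb H$. For a matrix $B$, let
\[ \Phi(B):=\exp\Big(\sum_{i,j}B_{ij}\,\mathbf e_i\wedge\mathbf f_j\Big), \]
and let $\Phi_m(B)$ be its part of degree $2m$. Up to signs independent of $B$, the coordinates of $\Phi_m(B)$ are the $m\times m$ minors of $B$. By the Cauchy--Binet formula, $\langle\Phi_m(B),\Phi_m(B')\rangle=e_m(BB'^*)$. Therefore
\begin{equation}\label{eq:CB}
\langle\Phi(B),\Phi(B')\rangle=\det(I+BB'^*),\qquad e_m(\Delta W)=\langle\Phi_m(\Delta),\mathcal O\,\Phi_m(W_0^*)\rangle .
\end{equation}

We have $\mathbb H=\mathbb H_1\otimes\mathbb H_2$, where $\mathbb H_\alpha$ uses the generators of block $\alpha$. Let $L_\alpha$ be multiplication by $\sum\mathbf e_i\wedge\mathbf f_i$, the sum being over block $\alpha$. It commutes with the group action.

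Fix a block, and until the end of Lemma \ref{lem:hyper} write $L=L_\alpha$ and $N=N_\alpha$. Let $\mathcal P^l$ be the space of elements of $\mathbb H_\alpha$ of degree $l$ that are annihilated by $L^*$. The Lefschetz decomposition \cite[Section 1.2]{Huy} states that $\mathbb H_\alpha$ is the orthogonal sum of the spaces $L^j\mathcal P^l$, $0\le j\le N-l$, and that
\[ L^*L^j\pi=j(N-l-j+1)L^{j-1}\pi\qquad(\pi\in\mathcal P^l). \]
Iterating this identity gives
\begin{equation}\label{eq:lower}
\Big\|\frac{(L^*)^j}{j!}\varphi\Big\|^2=\binom{N-l}{j}\|\varphi\|^2\qquad(\varphi\in L^j\mathcal P^l).
\end{equation}

\begin{lemma}\label{lem:dim}
Every irreducible representation of $O(N)$ in $L^j\mathcal P^l$ has dimension at least $(N/(3l))^l$, where this is read as $1$ if $l=0$.
\end{lemma}

\begin{proof}
We may assume $j=0$ and $1\le l\le\lfloor N/2\rfloor$. View an element of $\mathcal P^l$ as an alternating tensor in $(\mathbb C^N\otimes\mathbb C^2)^{\otimes l}$. A contraction of two $\mathbb C^N$ indices is antisymmetric in the two accompanying $\mathbb C^2$ indices. It is therefore determined by the action of $L^*$, and vanishes. Thus $\mathcal P^l$ embeds in a sum of copies of the space of traceless tensors in $(\mathbb C^N)^{\otimes l}$.

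By Weyl's construction \cite[Section 19.5]{FH}, the irreducible constituents of that space are its intersections with the Schur modules $\mathbb S_\lambda(\mathbb C^N)$, where $\lambda$ is a partition of $l$. Such an intersection contains $\mathbb S_\lambda(V)$, where $V$ is an isotropic subspace of dimension $\lfloor N/2\rfloor$. Counting tableaux with distinct entries gives $\dim\mathbb S_\lambda(V)\ge\binom{\lfloor N/2\rfloor}{l}\ge(N/(3l))^l$.
\end{proof}

\begin{lemma}\label{lem:hyper}
Let $f$ be a linear combination of functions $O\mapsto\langle\varphi,O\varphi'\rangle$ on $O(N)$, where $\varphi,\varphi'\in\mathbb H_\alpha$ have degree $d$. Then $\|f\|_p\le Cp^{2d}\|f\|_2$ for $p\ge2$.
\end{lemma}

\begin{proof}
For $N\le3$ these functions lie in a fixed finite-dimensional space, so $\|f\|_\infty\lesssim\|f\|_2$. Let $N\ge4$. In the Hilbert--Schmidt metric, $SO(N)$ has Ricci curvature $(N-2)/4$ \cite[Chapter 5]{Meckes}. By the theorems of Bakry--\'Emery and Gross \cite[Chapter 5]{BGL}, its heat semigroup satisfies $\|H_th\|_p\le\|h\|_2$ when $e^{(N-2)t/2}=p-1$.

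A highest weight $\lambda$ occurring in degree $d$ has $|\lambda_i|\le2$ and $\sum|\lambda_i|\le d$. The corresponding eigenvalue of minus the Laplacian is $\frac12\sum_i\lambda_i(\lambda_i+N-2i)\le dN/2$. Writing $f=H_t(H_t^{-1}f)$, we obtain $\|f\|_p\le(p-1)^{dN/(N-2)}\|f\|_2\le p^{2d}\|f\|_2$ on $SO(N)$. The other component of $O(N)$ is a translate of $SO(N)$, and the same bound holds there.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coeff}}
The part of $\mathbb H$ of degree $2m$ is the orthogonal sum of at most $(2m+1)^3$ invariant subspaces
\[ L_1^{j_1}\mathcal P_1^{l_1}\otimes L_2^{j_2}\mathcal P_2^{l_2},\qquad d_\alpha:=l_\alpha+2j_\alpha,\quad d_1+d_2=2m . \]
Fix one of them, and let $\Pi$ be the orthogonal projection onto it.

\medskip\noindent\emph{Step 1. The size of a component.}
We claim that
\begin{equation}\label{eq:component}
\|\Pi\Phi_m(B)\|^2\le\frac{e^{4m}\,\tn B^{2m}}{m^m}\prod_\alpha\binom{N_\alpha-l_\alpha}{j_\alpha}^{-1}.
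\end{equation}
Let $S:=\diag(s_1,s_2)$, where $s_1,s_2$ are complex numbers of modulus one, and put
\[ \Psi(B):=\exp(s_1L_1^*+s_2L_2^*)\,\Phi(B). \]
By \eqref{eq:CB}, for every $B'$,
\[ \langle\Psi(B),\Phi(B')\rangle=\langle\Phi(B),\Phi(B'+S^*)\rangle=\det(I+BS+BB'^*). \]
Distinct minors are linearly independent functions of $B'$. So the vectors $\Phi(B')$ span the space of elements with equal degree in the $\mathbf e_i$ and in the $\mathbf f_i$, and this space contains $\Psi(B)$. Hence $\Psi(B)=\det(I+BS)\,\Phi((I+BS)^{-1}B)$ whenever $I+BS$ is invertible. By \eqref{eq:CB} and continuity, for all $B$,
\[
\|\Psi(B)\|^2=\det\big((I+BS)(I+BS)^*+BB^*\big)\le\exp\big(2|\tr BS|+2\|B\|_F^2\big).
\]
Here we used $\det G\le\exp\tr(G-I)$ for positive semidefinite $G$.

By homogeneity we may assume $\tn B=1$. Then $\|\Psi(tB)\|^2\le e^{4m}$ for $|t|=\sqrt m$. The coefficient of $s_1^{j_1}s_2^{j_2}t^m$ in $\Psi(tB)$ is
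\[ \frac{(L_1^*)^{j_1}(L_2^*)^{j_2}}{j_1!\,j_2!}\,\Phi_m(B), \]
and by Cauchy's estimate its squared norm is at most $e^{4m}m^{-m}$. The operator in this display sends distinct Lefschetz components to orthogonal subspaces. So \eqref{eq:component} follows from \eqref{eq:lower}.

\medskip\noindent\emph{Step 2. Averaging over the group.}
Let $f:=\langle\Pi\Phi_m(\Delta),\mathcal O\,\Pi\Phi_m(W_0^*)\rangle$. Decompose the range of $\Pi$ into orthogonal irreducible subspaces. Each is isomorphic to a tensor product of irreducible representations of the two factors. Apply Schur orthogonality on each subspace, and sum using the triangle and Cauchy--Schwarz inequalities. By Lemma \ref{lem:dim},
\[ \|f\|_2^2\le\|\Pi\Phi_m(\Delta)\|^2\,\|\Pi\Phi_m(W_0^*)\|^2\prod_\alpha(3l_\alpha/N_\alpha)^{l_\alpha}. \]
Rescaling the generators shows that
\[ \Pi\Phi_m(W_0^*)=N_1^{d_1/2}N_2^{d_2/2}\,\Pi\Phi_m(\mathcal N^{-1/2}W_0^*\mathcal N^{-1/2}). \]
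Also, for $1\le j\le N-l$ we have $\binom{N-l}{j}\ge((N-l)/j)^j\ge e^{-l}(N/j)^j$. Inserting \eqref{eq:component} twice, with the convention $0^0=1$, we get
\[
\|f\|_2^2\le\big(\tn\Delta\,\omega(W)\big)^{2m}\,\frac{e^{8m}}{m^{2m}}\prod_\alpha N_\alpha^{d_\alpha}\,e^{2l_\alpha}\Big(\frac{j_\alpha}{N_\alpha}\Big)^{2j_\alpha}\Big(\frac{3l_\alpha}{N_\alpha}\Big)^{l_\alpha}.
\]
The powers of $N_\alpha$ cancel exactly. Since $j_\alpha,l_\alpha\le2m$, the remaining product is at most $(Cm)^{2m}$. Hence $\|f\|_2\le(C\tn\Delta\,\omega(W))^m$.

\medskip\noindent\emph{Step 3. Higher moments.}
Apply Lemma \ref{lem:hyper} in $O_1$, exchange the order of the two norms by Minkowski's integral inequality, and apply the lemma in $O_2$. This gives $\|f\|_p\le Cp^{4m}\|f\|_2$. By \eqref{eq:CB}, $e_m(\Delta W)$ is a sum of at most $(2m+1)^3\le27^m$ such functions $f$. The theorem follows. \qed

\subsection{Proof of Lemma \ref{lem:T}}
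Write $\omega=\omega(W)$ and $\mathsf d:=\det(I-\Delta W)$. On $\Omega(\Delta)$ we have $\det(I-t\Delta W)\ge1/2$ for $0\le t\le1$. Theorem \ref{thm:coeff} gives
\begin{equation}\label{eq:det}
\Big\|\sum_{m\ge1}|e_m(\Delta W)|\Big\|_{2p}\lesssim p^4\eps ,
\end{equation}
and the probability bound follows from Markov's inequality.

Let $u,v$ be real unit vectors, so that $\tn{vu^\T}\le2$. Let $e_m'$ be the derivative of $e_m((\Delta+s\,vu^\T)W)$ at $s=0$. Cauchy's formula on the circle $|s|=\eps/\omega$, together with Theorem \ref{thm:coeff}, gives
\[ \|e_m'\|_{2p}\le(\omega/\eps)(Cp^4\eps)^m . \]
We have $e_1'=u^\T Wv$, and Jacobi's formula gives $\mathsf d\,u^\T Tv=\sum_{m\ge1}(-1)^{m+1}e_m'$. Therefore
\[ \mathsf d\,u^\T(T-W)v=(1-\mathsf d)\,e_1'+\sum_{m\ge2}(-1)^{m+1}e_m' . \]
By \eqref{eq:det} and H\"older's inequality,
\[ \|u^\T Wv\|_p\lesssim p^4\omega,\qquad\|\one_{\Omega(\Delta)}u^\T(T-W)v\|_p\lesssim p^8\eps\omega . \]
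For general $B_1,B_2$, use their singular value decompositions. For any $Z$, the quantity $\|B_1ZB_2\|_F^2$ is then a combination of squares $(u^\T Zv)^2$, with nonnegative weights of total $\|B_1\|_F^2\|B_2\|_F^2$. Minkowski's inequality in $L^{p/2}$ completes the proof. \qed

\appendix
\section{Proofs of Proposition \ref{prop:norms}, Theorem \ref{thm:friendly} and \eqref{eq:two}}

\subsection{Proof of Proposition \ref{prop:norms}}
Since $b_\alpha\ge N_\alpha$, equation \eqref{eq:match} gives $y\ge x/(h_1h_2)\ge4\|E\|^2$. Hence $\mu_j\le1/3$, and so
\[ b_\alpha\asymp N_\alpha,\qquad\rho_\alpha\asymp1/a_\alpha,\qquad y\asymp x/(h_1h_2). \]
Also $\mu_j\asymp\eta_j^2/y$ and $|\mu_i-\mu_j|\asymp|\eta_i^2-\eta_j^2|/y$. Now use the identity
\[ \sum_j\mu_j^2-\frac{\chi^2}{N_\alpha}=\frac1{2N_\alpha}\sum_{i,j\le N_\alpha}(\mu_i-\mu_j)^2 \]
and its analogue for the $\eta_j^2$. We obtain
\[
\nu_{12}\asymp\frac{\|E\|_F^2}{xNn},\qquad
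\nu_{11}\asymp\frac{h_2^2\|(EE^\T)^\circ\|_F^2}{x^2N^2},\qquad
\nu_{22}\asymp\frac{h_1^2\|(E^\T E)^\circ\|_F^2}{x^2n^2}.
\]
Substituting into \eqref{eq:K} proves the proposition. \qed

\subsection{Proofs of Theorem \ref{thm:friendly} and \eqref{eq:two}}
Here $a_2=a_1+1$, $b_1=b_2$, and
\[ n-1\le a_1=\sum_{j=2}^n\frac{\sigma_1^2}{\sigma_1^2-\sigma_j^2}\le\frac{(n-1)\sigma_1}{\bar\delta}. \]
Thus $h_1\le h_2\le a_1/(n-1)\le\sigma_1/\bar\delta$, and the hypothesis of Proposition \ref{prop:norms} holds. Moreover $\rho_1\asymp\rho_2$, so $\nu_{11},\nu_{22}\lesssim\nu_{12}$ by \eqref{eq:nucomp}. Therefore
\[ K\asymp\frac{\|E\|_F^2}{n^2}\sum_{j=2}^n\frac{\sigma_1^2}{(\sigma_1^2-\sigma_j^2)^2}\asymp\frac{\|E\|_F^2}{n^2}\sum_{j=2}^n\frac1{(\sigma_1-\sigma_j)^2}, \]
and Theorem \ref{thm:friendly} follows from Theorem \ref{thm:main}.

If $\|E\|\le\bar\delta/2$, then \eqref{eq:two} follows from Theorem \ref{thm:friendly} and $\|E\|_F^2\le n\|E\|^2$. Otherwise
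\[ \frac12<\frac{\|E\|}{\bar\delta}\le\frac rn\,\frac{\|E\|}{\delta_1}+\frac{\|E\|}{\sigma_1}, \]
and \eqref{eq:two} is trivial. \qed

\end{document}
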